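\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand*{\diff}{\mathop{}\!\mathrm{d}}

\begin{document}

\title{Structure of the exponentially rare samples in the \texorpdfstring{$p$}{p}-spin glass model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the samples of the Gaussian $p$-spin model, $p\ge2$, that produce large deviations of speed $N$. We prove that every law of the couplings with relative entropy $O(N)$ is approximated by a mixture of Gaussian laws conditioned on the gradient of the energy at a bounded number of points. The mean error in the energy per spin, maximized over the configurations, can be made arbitrarily small. No symmetry, convexity or replica ansatz is assumed, so the result covers any fixed real number of replicas, any magnetic field, and any event of probability at least $e^{-CN}$. For observables that are Lipschitz in the injective norm of the couplings, the boundary between large and \emph{very large} deviations is then the extreme mean value that such a conditioning can produce. For rotation-invariant ensembles we obtain, at each precision, a list of planted models whose length does not depend on $N$. Their mixtures approximate the disorder jointly with any fixed number of configurations chosen from it in an invariant way. The mixing weights are shown to exist but are not computed.
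\end{abstract}

\maketitle

\section{Disordered systems and their rare samples}
\label{sec:intro}

The replica method gives access to more than the typical sample of a disordered system. When the number $k$ of replicas is kept finite, the function
\begin{equation}
G(k)=\lim_{N\to\infty}-\frac{1}{\beta N}\log \E Z_N^k
\end{equation}
probes the fluctuations of the free energy that have probability $e^{-O(N)}$. This use of replicas was developed by Kondor \cite{Kondor}, by Dotsenko, Franz and M\'ezard \cite{DFM}, and by Parisi and Rizzo \cite{PR}. Pastore, Di Gioacchino and Rotondo \cite{PDR} applied it to the spherical $p$-spin model \cite{CS}. In zero field they found fluctuations of speed $N$ below the typical free energy, and very large deviations, of higher speed, above it. In a field their numerical solution gave a finite rate on both sides. They attributed the difference between the two speeds to the number of elementary variables that must take atypical values.

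Much has been learned about the rate functions. For Ising spins, positive moments were computed by Talagrand \cite{Tal07}, and the rate of atypically deep ground states by Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat \cite{CGKLM}. For spherical models in a random field, Lacroix-A-Chez-Toine, Fyodorov and Le Doussal \cite{LFL} predicted a ``wall'' at which the speed-$N$ regime of the ground state ends. In zero field, Huang and Sellke \cite{HS} proved that atypically shallow spherical ground states have probability at most $e^{-cN^2}$.

The explanation proposed in \cite{PDR} concerns the samples themselves, and a rate function does not say what they look like. For a positive integer $k$ the answer is elementary: the Gaussian law weighted by $Z_N^k$ is a mixture of translates of itself by tensors of rank at most $k$. The case $k=1$ underlies quiet planting \cite{AC,KZ}. This identity is lost for other values of $k$ and for conditioning on a general event.

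Two lines of work come close to this question. The first treats particular ensembles. Following Subag \cite{Subag}, Dembo and Subag \cite{DS} described the disorder seen from a Gibbs sample by conditioning at finitely many critical points, for generic spherical models with strict finite-step replica symmetry breaking. Boursier \cite{Boursier} and Pei \cite{Pei} studied the Thouless-Anderson-Palmer states of samples with an atypically large partition function. The second line gives general structure theorems. It includes the theory of dense random graphs of Chatterjee and Varadhan \cite{CV} and the theory of nonlinear large deviations \cite{CD,Eldan,Austin}. The latter approximates a tilted Gaussian law by a mixture of translates, provided the gradients of the observable have a complexity much smaller than the speed. For a spin glass at speed $N$ the two are of the same order.

Here we prove a structure theorem at speed $N$ with no assumption on the ensemble beyond its relative entropy. Translations have to be replaced by \emph{pinnings}, which prescribe the gradient of the energy on a subspace of bounded dimension and leave everything else Gaussian. A pinning affects $O(N)$ linear combinations of the $N^p$ couplings. Theorem~\ref{thm:main} states that every law of relative entropy $O(N)$ is close to a mixture of pinned laws, in a norm that controls all energies at once. For observables that are Lipschitz in this norm, Theorem~\ref{thm:wall} turns the explanation of \cite{PDR} into a criterion: deviations within the range of pinnings cost at most $e^{-O(N)}$, and those beyond it are very large. Under a symmetry assumption, Theorem~\ref{thm:list} reduces all these ensembles to mixtures of a short list of planted models.

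Section~\ref{sec:structure} contains the structure theorem, its proof and the criterion. In Section~\ref{sec:field} we apply them to the model in a uniform field and classify the symmetric ensembles. Section~\ref{sec:discussion} discusses what remains open. Two Gaussian estimates are proved in Appendix~\ref{app:gauss}.

\section{Rare samples of the \texorpdfstring{$p$}{p}-spin model}
\label{sec:structure}

Fix $p\ge2$. A sample is a tensor $J\in\T=(\R^N)^{\otimes p}$. We write $\gamma$ for the standard Gaussian law on $\T$ and $X$ for a tensor with this law. The energy and the free energy are
\begin{equation}
H_J(\sigma)=-N^{-(p-1)/2}\langle J,\sigma^{\otimes p}\rangle,\qquad
F_N(J)=-\frac{\log Z_N}{\beta N},\qquad
Z_N=\int e^{-\beta H_J(\sigma)+\beta h\sum_i\sigma_i}\diff\sigma,
\end{equation}
where $\diff\sigma$ is the uniform probability on the sphere $|\sigma|^2=N$ or on $\{\pm1\}^N$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor, and $|\cdot|_{\op}$ the operator norm. We compare samples in the normalized injective norm
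\begin{equation}
\|T\|=N^{-1/2}\max_{|a_1|=\dots=|a_p|=1}\langle T,a_1\otimes\dots\otimes a_p\rangle .
\end{equation}
It satisfies
\begin{equation}\label{eq:norm}
\max_{|\sigma|^2\le N}|H_J(\sigma)-H_{J'}(\sigma)|\le N\|J-J'\|,\qquad
\|T\|\le \frac{|T|}{\sqrt N},\qquad \E\|X\|^2\le c_p^2 .
\end{equation}
The last bound follows from a union bound over a net of the unit sphere, and $c_p$ depends only on $p$.

An observable $f:\T\to\R$ is called \emph{stable} if $|f(J)-f(J')|\le\|J-J'\|$. Free energies, ground-state energies per spin, and nested maxima and minima of energies per spin are stable. Up to constant factors, this remains true if the terms with repeated indices are deleted from $H_J$, as in \cite{PDR}. Indeed, multiplying the entries by $\delta_{i_ai_b}=\E\, s_{i_a}s_{i_b}$, with independent random signs $s_i$, is an average of isometries. It also remains true for finite mixtures of $p$-spin energies, whose couplings can be read from disjoint slices of one tensor in dimension $N+1$.

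Given a subspace $W\subset\R^N$ with orthogonal projection $P$, let $\Pi_W$ be the orthogonal projection of $\T$ onto the span of the products $a_1\otimes\dots\otimes a_p$ with at least $p-1$ factors in $W$. Then $\Pi_W^\perp=1-\Pi_W$ is the sum of the operators $P_1\otimes\dots\otimes P_p$, $P_\ell\in\{P,P^\perp\}$, in which $P^\perp$ occurs at least twice. Each such product is a contraction for $\|\cdot\|$. Hence
\begin{equation}\label{eq:Pi}
\|\Pi_WT\|,\ \|\Pi_W^\perp T\|\le2^p\|T\|,\qquad
\Pi_{W}^\perp=\Pi_{W}^\perp\Pi_{W_0}^\perp\quad\text{if }W_0\subset W .
\end{equation}
If $\dim W\le K$, then $\Pi_WT$ is determined by at most $pK^{p-1}$ vectors, obtained by contracting all legs of $T$ but one with elements of an orthonormal basis of $W$. Therefore
\begin{equation}\label{eq:rank}
\operatorname{rank}\Pi_W\le pK^{p-1}N,\qquad |\Pi_WT|^2\le pK^{p-1}N\|T\|^2 .
\end{equation}

A \emph{pinning of order $K$} is a pair $(W,B)$ with $\dim W\le K$, $B=\Pi_WB$ and $\|B\|\le K$. The corresponding \emph{pinned ensemble} $\gamma_{W,B}$ is the law of
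\begin{equation}
B+\Pi_W^\perp X,
\end{equation}
that is, $\gamma$ conditioned on $\Pi_WJ=B$. By polarization, the symmetric part of $\Pi_WJ$ carries the same information as the restriction of $\nabla H_J$ to $W$. This restriction is a polynomial of degree $p-1$ in at most $K$ variables. In a pinned ensemble the energy is thus the original Gaussian field, conditioned on its gradient at a bounded number of points.

We write $D(\nu)=\E_\nu\log(\diff\nu/\diff\gamma)$ for the relative entropy.

\begin{theorem}\label{thm:main}
For every $p\ge2$ and $\varepsilon>0$ there is $K$ such that the following holds for all $N$. Let $J$ have any law $\nu$ with $D(\nu)<\infty$. Let $\tau$ be any jointly distributed variable with finitely many values, and let $S(\tau)$ be its Shannon entropy. On an extension of the probability space there are a random pinning $(W,B)$ of order $K$ and a standard Gaussian tensor $X$, \emph{independent of} $(\tau,W,B)$, such that
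\begin{equation}\label{eq:main}
\E\big\|J-B-\Pi_W^\perp X\big\|\le\varepsilon\Big(1+\frac{D(\nu)+S(\tau)}{N}\Big).
\end{equation}
\end{theorem}

Three cases show the scope of the statement.
\begin{itemize}
\item The law proportional to $Z_N^k\gamma$ has $D\le k^2\beta^2N/2$ for every real $k$ and every $h$, by the Gaussian logarithmic Sobolev inequality.
\item The law $\gamma$ conditioned on an event of probability at least $e^{-CN}$ has $D\le CN$.
\item Any Ising configuration $\tau$ chosen from the sample, such as its ground state, has $S(\tau)\le N\log2$.
\end{itemize}

The independence of $X$ is the essential point. Talagrand's transport inequality \cite{Tal96} already writes $J$ as a Gaussian tensor plus a correction of Euclidean norm $O(\sqrt N)$, but that correction depends on the Gaussian tensor in an unknown way. Translates alone would not suffice. For fixed $\sigma$ and small $\delta$, the event $|\nabla H_J(\sigma)|\le\delta\sqrt N$ has probability $e^{-O(N)}$, whereas no translation lowers $\E|\nabla H_J(\sigma)|$.

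We deduce Theorem~\ref{thm:main} from a bound on the scaled cumulant generating function (SCGF). Let $m_K(f)$ be the largest mean of $f$ in a pinned ensemble of order $K$.

\begin{proposition}\label{prop:scgf}
For all $\kappa,\varepsilon>0$ there is $K=K(p,\kappa,\varepsilon)$ such that, for all $N$ and all stable $f$,
\begin{equation}
\frac1{\kappa N}\log\E\, e^{\kappa Nf(X)}\le m_K(f)+\varepsilon .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa=1/\varepsilon$. The entropy inequality $\E_\nu[\kappa Nf]\le D(\nu)+\log\E_\gamma e^{\kappa Nf}$ gives
\begin{equation}\label{eq:dual}
\E_\nu f-m_K(f)\le\varepsilon\big(1+D(\nu)/N\big)
\end{equation}
for all stable $f$. Let $d(\nu,Q)$ be the least value of $\E\|J-J'\|$ over couplings of $\nu$ and $Q$. By Kantorovich-Rubinstein duality, it is the maximum of $\E_\nu f-\E_Qf$ over stable $f$ with $f(0)=0$. These functions form a convex set, compact for locally uniform convergence. The mixtures $Q$ of pinned ensembles of order $K$ form a convex set, compact for $d$ because the set of pinnings is compact. The pairing is affine and continuous in each argument. The minimax theorem then yields
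\[
\min_Q d(\nu,Q)=\max_f\,[\E_\nu f-m_K(f)].
\]
Realize the optimal $Q$ as the law of $B+\Pi_W^\perp X$, with $X$ independent of $(W,B)$, and couple it optimally with $J$. By \eqref{eq:dual}, this proves the theorem for constant $\tau$. In general we do this for each conditional law $\nu_\tau$ of $J$, and use $\E D(\nu_\tau)\le D(\nu)+S(\tau)$.
\end{proof}

Proposition~\ref{prop:scgf} is the combination of Lemmas~\ref{lem:poly} and~\ref{lem:pin} below.

\subsection{From the scaled cumulant generating function to polynomial shifts}

We let the couplings evolve by a Langevin dynamics that preserves the tilted law. This dynamics may mix very slowly, so we start it in equilibrium. After a bounded time the initial sample is negligible in norm. It survives only in the coefficients of the drift, which is close to a polynomial in the fresh noise.

\begin{lemma}\label{lem:poly}
For all $\kappa,\varepsilon>0$ there is $L=L(p,\kappa,\varepsilon)$ with the following property. For every $N$ and every stable $f$ there is a polynomial map $w:\T\to\T$ of degree at most $L$, with $\E|w(X)|^2\le\kappa^2N$, such that
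\[
\frac1{\kappa N}\log\E\, e^{\kappa Nf(X)}\le\E f\big(X+w(X)\big)+\varepsilon .
\]
\end{lemma}

\begin{proof}
\emph{Smoothing.} For $\delta>0$ we use the regularization of Lasry and Lions \cite{LL}:
\[
g_1(z)=\inf_y\Big[Nf(z+y)+\frac{|y|^2}{4\delta}\Big],\qquad
g(x)=\sup_y\Big[g_1(x+y)-\frac{|y|^2}{2\delta}\Big].
\]
Infima and suprema of translates preserve Lipschitz bounds. Thus $g/N$ is stable and, by \eqref{eq:norm}, $g$ is $\sqrt N$-Lipschitz in the Euclidean norm. Optimizing over $|y|$ gives $|g-Nf|\le\delta N$.

The function $g_1(z)-|z|^2/(4\delta)$ is concave, and $g(x)+|x|^2/(2\delta)$ is convex. Moreover
\[
g(x)-\frac{|x|^2}{2\delta}=\sup_z\Big[g_1(z)-\frac{|z|^2}{4\delta}-\frac{|z-2x|^2}{4\delta}\Big]
\]
is concave, being a partial supremum of a jointly concave function. Hence $g$ is differentiable and $\nabla g$ is $1/\delta$-Lipschitz in the Euclidean norm.

For fixed $y$, the function $\phi(x)=g(x+y)-g(x)$ is bounded by $N\|y\|$ and has a $2/\delta$-Lipschitz gradient. Taylor's formula gives $r|\nabla\phi|\le2N\|y\|+r^2/\delta$ for all $r>0$. Therefore
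\begin{equation}\label{eq:holder}
|\nabla g(x+y)-\nabla g(x)|^2\le 8N\|y\|/\delta .
\end{equation}

Let $\mu$ be the probability proportional to $e^{\kappa g}\gamma$. Since $0\le D(\mu)=\kappa\E_\mu g-\log\E_\gamma e^{\kappa g}$,
\begin{equation}\label{eq:tilt}
\frac1{\kappa N}\log\E\, e^{\kappa Nf(X)}\le\E_\mu f+2\delta .
\end{equation}

\emph{Stationary dynamics.} Let $J_0$ have law $\mu$, let $b_t$ be an independent Brownian motion in $\T$, and solve
\[
\diff J_t=[\kappa\nabla g(J_t)-J_t]\diff t+\sqrt2\diff b_t .
\]
Every $J_t$ has law $\mu$, and
\[
J_t=e^{-t}J_0+O_t+u_t,\qquad O_t=\sqrt2\int_0^te^{s-t}\diff b_s,\qquad
u_t=\kappa\int_0^te^{s-t}\nabla g(J_s)\diff s .
\]
We have $|u_t|\le\kappa\sqrt N$. Letting $t\to\infty$ shows that $\E\|J_0\|\le c_p+\kappa$.

Fix $t_0>0$ and put $X=(1-e^{-2t_0})^{-1/2}O_{t_0}$, a standard Gaussian tensor. Gaussian regression gives $O_t=\alpha_tX+\tilde O_t$, with $|\alpha_t|\le1$ and the process $\tilde O$ independent of $X$. Condition on $(J_0,\tilde O)$, so that $u=u_{t_0}$ becomes a function of $X$. For two values $X,X'$, Eq.~\eqref{eq:holder} and the Lipschitz bound on $\nabla g$ give
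\[
|u_t-u_t'|\le\kappa\sqrt{8N\|X-X'\|/\delta}+\frac\kappa\delta\int_0^t|u_s-u_s'|\diff s .
\]
By Gr\"onwall's lemma,
\begin{equation}\label{eq:stab}
|u(X)-u(X')|^2\le AN\|X-X'\|,\qquad A=8\kappa^2\delta^{-1}e^{2\kappa t_0/\delta}.
\end{equation}

\emph{Truncation.} Write $u=\sum_ju^{(j)}$ for the expansion in Hermite components of degree $j$, and set $w=\sum_{j\le L}u^{(j)}$. Then $\E|w(X)|^2\le\kappa^2N$. Let $X'$ be a copy of $X$ with entrywise correlation $\rho=1-1/L$. Since $\rho^j\le1/2$ for $j>L$, Eq.~\eqref{eq:stab} implies
\[
\E|u-w|^2\le2\sum_j(1-\rho^j)\,\E|u^{(j)}|^2=\E|u(X)-u(X')|^2\le ANc_p\sqrt{2/L}.
\]
Averaging also over $(J_0,\tilde O)$, we obtain
\[
\E_\mu f=\E f(J_{t_0})\le\E f\big(X+w(X)\big)+e^{-t_0}(2c_p+\kappa)+\big(Ac_p\sqrt{2/L}\big)^{1/2}.
\]
Choose $\delta$, then $t_0$, then $L$, so that these errors and the one in \eqref{eq:tilt} add up to at most $\varepsilon$. Finally, fix a value of $(J_0,\tilde O)$ for which the conditional mean of $f(X+w(X))$ is at least its overall mean.
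\end{proof}

\subsection{From polynomial shifts to pinned ensembles}

To make the shift independent of the remaining randomness, we observe it through Gaussian noise and condition on the result. This perturbs the law of $X$ in directions given by the derivative of $w$. We locate these directions by further observations, which are polynomials of lower degree. The process therefore ends after $L$ rounds.

Conditioning on finitely many gradients is familiar from Bolthausen's work \cite{Bolthausen}. The random subspace built below plays the role that local sets play for the Gaussian free field \cite{SS}. A different reduction of low-degree polynomials to gradient iterations, for symmetric estimation problems, is due to Montanari and Wein \cite{MW}.

We need two estimates, both proved in Appendix~\ref{app:gauss}. The first is a standard bound from Stein's method \cite{Barbour}.

\begin{lemma}\label{lem:stein}
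Let $\gamma_E$ be the standard Gaussian law on a subspace $E\subset\T$. Let $U\ge0$ be a polynomial on $E$, and let $\mu$ be the probability proportional to $e^{-U}\gamma_E$. Then $|\E_\mu f-\E_{\gamma_E}f|\le\E_\mu\|\nabla U\|$ for every stable $f$, the gradient being taken within $E$.
\end{lemma}

For a tensor $T$, let $T_{(\ell)}$ be the $N\times N^{p-1}$ matrix whose rows are indexed by leg $\ell$. A \emph{probe} of a random tensor $T$ on leg $\ell$ is a vector with the law of
\begin{equation}
T_{(\ell)}\xi+z,
\end{equation}
where $\xi\in\R^{N^{p-1}}$ and $z\in\R^N$ are standard Gaussian and $T,\xi,z$ are independent.

\begin{lemma}\label{lem:probe}
Let $T$ be a centered Gaussian tensor with any covariance, and put $R^2=\E|T|^2/N$. Take $m$ probes of $T$ on each leg, independent of one another and of $T$. Every random subspace $W$ that contains them, even one that depends on $T$, satisfies
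\[
\E\|\Pi_W^\perp T\|\le C_p(1+R)\,m^{-1/12},
\]
where $C_p$ depends only on $p$.
\end{lemma}

\begin{lemma}\label{lem:pin}
For all $\kappa,\varepsilon>0$ and $L\ge1$ there is $K=K(p,\kappa,\varepsilon,L)$ with the following property. For every $N$, every polynomial map $w$ of degree at most $L$ with $\E|w(X)|^2\le\kappa^2N$, and every stable $f$,
\[
\E f\big(X+w(X)\big)\le m_K(f)+\varepsilon .
\]
\end{lemma}

\begin{proof}
\emph{The observations.} Fix $\eta\in(0,1]$ and integers $n_0,\dots,n_L$, to be chosen later. We define polynomial maps $\Phi_0,\dots,\Phi_L$ from $\T$ to Euclidean spaces.
\begin{itemize}
\item $\Phi_0(x)$ consists of the tensor $w(x)/\eta$ and, for each leg $\ell$, of $n_0$ vectors $\zeta\,w(x)_{(\ell)}\xi$, where $\zeta$ is a scalar.
\item $\Phi_{j+1}(x)$ consists, for each leg $\ell$, of $n_{j+1}$ vectors $\big(\nabla\Phi_j(x)^{\top}\zeta\big)_{(\ell)}\xi$. Here $\nabla\Phi_j$ is the Jacobian matrix and $\zeta$ lies in the target space of $\Phi_j$, so that $\nabla\Phi_j(x)^\top\zeta\in\T$.
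\end{itemize}
Each vector uses its own standard Gaussian pair $(\zeta,\xi)$, independent of everything else. We call these the auxiliary variables. The degree of $\Phi_j$ in $x$ is at most $L-j$. In particular $\nabla\Phi_L=0$.

With further independent standard Gaussian noises $z_j$, set
\[
Y_j=\Phi_j(X)+z_j,\qquad T_j=\nabla\Phi_j(X)^\top z_j\qquad(0\le j\le L).
\]
Let $W$ be the span of all the vector entries of $Y_0,\dots,Y_L$, so that $\dim W\le p\sum_jn_j$. Let $z$ be the tensor entry of $z_0$, and put
\[
B=\Pi_W\big(X+w(X)+\eta z\big).
\]
Let $\mathcal F$ be the $\sigma$-algebra generated by the auxiliary variables, the $Y_j$ and $\Pi_WX$. Both $W$ and $B$ are $\mathcal F$-measurable, because $w(X)+\eta z$ is $\eta$ times the tensor entry of $Y_0$. Moreover
\begin{equation}\label{eq:split}
X+w(X)=B+\Pi_W^\perp X+\big[\Pi_W^\perp w(X)-\eta\,\Pi_Wz\big].
\end{equation}

\emph{The conditional law.} Given the auxiliary variables and the $Y_j$, the subspace $W$ is fixed. The density of $X$ with respect to $\gamma$ is then proportional to $e^{-U}$, where
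\[
U(x)=\frac12\sum_{j=0}^L|Y_j-\Phi_j(x)|^2,\qquad \nabla U(X)=-\sum_{j<L}T_j .
\]
Now condition also on $\Pi_WX$. With respect to the standard Gaussian law on the range of $\Pi_W^\perp$, the tensor $\Pi_W^\perp X$ has density proportional to $e^{-U(\Pi_WX+\,\cdot\,)}$. Lemma~\ref{lem:stein}, applied to $f(B+\cdot)$, gives
\[
\E\big[f(B+\Pi_W^\perp X)\,\big|\,\mathcal F\big]\le\E_{\gamma_{W,B}}f+\sum_{j<L}\E\big[\|\Pi_W^\perp T_j\|\,\big|\,\mathcal F\big].
\]
Together with \eqref{eq:split} and \eqref{eq:Pi}, this yields
\begin{equation}\label{eq:errors}
\E f\big(X+w(X)\big)\le\E\big[\E_{\gamma_{W,B}}f\big]+2^pc_p\eta+\E\|\Pi_W^\perp w(X)\|+\sum_{j<L}\E\|\Pi_W^\perp T_j\| .
\end{equation}

\emph{The errors.} Choose $\eta$ with $2^pc_p\eta\le\varepsilon/4$. Given $X$, the vector entries of $Y_0$ are independent probes of the Gaussian tensor $\zeta w(X)$, where $\zeta$ is a fresh standard scalar. Lemma~\ref{lem:probe} gives
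\[
\sqrt{2/\pi}\;\E\|\Pi_W^\perp w(X)\|\le C_p(1+\kappa)\,n_0^{-1/12}.
\]
Choose $n_0$ so that $\E\|\Pi_W^\perp w(X)\|\le\varepsilon/4$.

A polynomial map $\Phi$ of degree at most $L$ satisfies $\E|\nabla\Phi(X)|^2\le L\,\E|\Phi(X)|^2$, as its Hermite expansion shows. Hence $\E|\Phi_j(X)|^2\le a_jN$, where
\[
a_0=\kappa^2(\eta^{-2}+pn_0),\qquad a_{j+1}=pn_{j+1}La_j .
\]
Condition on $X$ and on the auxiliary variables used in $\Phi_0,\dots,\Phi_j$. Then $T_j$ is a centered Gaussian tensor with mean square norm $|\nabla\Phi_j(X)|^2$. The entries of $Y_{j+1}$ are probes of it, independent of one another and of $z_j$. Lemma~\ref{lem:probe} and Jensen's inequality give
\[
\E\|\Pi_W^\perp T_j\|\le C_p\big(1+\sqrt{La_j}\big)\,n_{j+1}^{-1/12}.
\]
Since $a_j$ does not involve $n_{j+1},\dots,n_L$, we can choose $n_1,\dots,n_L$ in turn so that each of these terms is at most $\varepsilon/(4L)$. None of the choices depends on $N$, $w$ or $f$.

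Finally, $\E\|B\|^2\le 4^p(2c_p+\kappa)^2$ by \eqref{eq:Pi}. Replacing $B$ by $0$ when $\|B\|>K$ changes the first term on the right of \eqref{eq:errors} by at most $\E\|B\|^2/K$. Take $K\ge p\sum_jn_j$ so large that this is at most $\varepsilon/4$. The modified pair is a pinning of order $K$, so its mean of $f$ is at most $m_K(f)$.
\end{proof}

This completes the proofs of Proposition~\ref{prop:scgf} and Theorem~\ref{thm:main}.

\subsection{The boundary between large and very large deviations}

\begin{theorem}\label{thm:wall}
Let $f_N$ be a sequence of stable observables, and put
\[
x_*=\lim_{K\to\infty}\limsup_{N\to\infty}m_K(f_N).
\]
Then $\limsup_{N}N^{-1}\log\Prob(f_N(X)\ge x)$ is finite for $x<x_*$ and equals $-\infty$ for $x>x_*$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:scgf} and Markov's inequality give
\[
\Prob(f_N\ge x)\le\exp\big[-\kappa N(x-m_K(f_N)-\varepsilon)\big].
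\]
If $x>x_*$, fix $0<\varepsilon<(x-x_*)/3$. Since $m_K$ increases with $K$, the right side is at most $e^{-\kappa\varepsilon N}$ for large $N$. As $\kappa$ is arbitrary, the limit is $-\infty$.

If $x<x_*$, there are $K$ and $\varepsilon>0$ such that, for infinitely many $N$, some pinning $(W,B)$ of order $K$ gives $f_N$ a mean of at least $x+2\varepsilon$. By the Gaussian Poincar\'e inequality the variance of $f_N(B+\Pi_W^\perp X)$ is at most $1/N$. This variable therefore exceeds $x+\varepsilon$ with probability tending to one. Independently, $|\Pi_WX-B|\le\varepsilon\sqrt N$ has probability at least $e^{-CN}$, because the dimension and $|B|^2$ are both $O(N)$ by \eqref{eq:rank}. On the intersection of the two events, $f_N(X)\ge x$.
\end{proof}

The opposite tail is covered by applying the theorem to $-f_N$.

\section{Rare samples of the \texorpdfstring{$p$}{p}-spin model in a uniform field}
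\label{sec:field}

We first illustrate Theorem~\ref{thm:wall} on the sphere. Let $F_0(\beta)$ be the typical spherical free energy in zero field. This limit exists by \cite{Tal06,Chen13}. We write $\mathbf 1=(1,\dots,1)$.

\begin{corollary}\label{cor:wall}
For spherical spins, the following events have probability smaller than $e^{-CN}$, for every $C$ and all large $N$.
\begin{itemize}
\item[(a)] The event $F_N\ge x$, for any fixed $\beta>0$ and $h$, and any $x>F_0(\beta)$.
\item[(b)] The event $f_N\le x$, for any $x<\liminf_N\E f_N$, where
\[
f_N(J)=\max_{\sigma^1,\dots,\sigma^n}\phi\Big(\big(H_J(\sigma^a)/N\big)_a,\big(\sigma^a\cdot\sigma^b/N\big)_{a,b}\Big).
\]
Here $n$ is fixed, and $\phi$ is a fixed continuous function, $1$-Lipschitz in the energies for the maximum norm.
\end{itemize}
\end{corollary}

\begin{proof}
Let $J=B+\Pi_W^\perp X$ be pinned of order $K$. If $\sigma\perp W$, then $\Pi_W\sigma^{\otimes p}=0$ and $H_J(\sigma)=H_X(\sigma)$. On the subsphere orthogonal to $W$ and to $\mathbf 1$ we thus find an unconditioned zero-field model. Its dimension is $N'\ge N-K-1$, and its energy is rescaled by a factor tending to one. Restricting the maximum to this subsphere gives $\E f_N(J)\ge\E f_{N'}-o(1)$. Theorem~\ref{thm:wall} proves (b).

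For (a), let $\sigma$ be uniform on the sphere and let $\bar\sigma$ be its nearest point on the subsphere. Then $\bar\sigma$ is uniform on the subsphere and independent of $|\sigma-\bar\sigma|$. For any $\delta>0$, the event $|\sigma-\bar\sigma|\le\delta\sqrt N$ has probability tending to one. On it the two energies, field included, differ by at most $(p\|J\|+|h|)\delta N$. Hence $\limsup_Nm_K(F_N)\le F_0(\beta)$, and Theorem~\ref{thm:wall} applies.
\end{proof}

By (a), the finite branch found numerically in a field in \cite{PDR} cannot extend to all free energies. This agrees with the wall predicted in \cite{LFL}, and a stronger bound for the zero-field ground state is in \cite{HS}. Part (b) concerns observables that need not be convex in the couplings. It says that every finite pattern of energies and overlaps found in typical samples is also found, approximately, in exponentially rare ones.

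We now use the symmetry that a uniform field leaves intact. Let $\Gamma$ be either the group of orthogonal maps fixing $\mathbf 1$, which suits spherical spins, or the group of permutations of the sites, which suits Ising spins. A \emph{planted ensemble of order $K$} is specified by one pinning $(W,B)$ of order $K$ and by $n$ points $s^a$ of the sphere. It is the law of
\[
\big(B+\Pi_W^\perp X,\ s^1,\dots,s^n\big)
\]
after an independent uniform element of $\Gamma$ has been applied to all entries. For fixed $K$ and $n$, the group element is needed only on a bounded number of vectors. A sample can thus be generated with $O(N^p)$ arithmetic operations and random draws.

\begin{theorem}\label{thm:list}
For all $C,\varepsilon>0$ and $n\ge0$ there is $A=A(p,C,\varepsilon,n)$ with the following property. For each $N\ge A$ there are planted ensembles $Q_1,\dots,Q_M$ of order $A$, with
\[
M\le A\quad\text{for the orthogonal group},\qquad M\le N^A\quad\text{for permutations}.
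\]
Every $\Gamma$-invariant law of $(J,\sigma^1,\dots,\sigma^n)$, with $|\sigma^a|^2=N$ and with $J$ of relative entropy at most $CN$, can be coupled to a sample $(\tilde J,\tilde\sigma^1,\dots,\tilde\sigma^n)$ of a mixture of the $Q_j$ so that
\[
\E\Big[\|J-\tilde J\|+N^{-1/2}\sum_a|\sigma^a-\tilde\sigma^a|\Big]\le\varepsilon .
\]
\end{theorem}

The configurations may be Gibbs replicas at any temperature, ground states, saddles, or the output of any other invariant selection rule.

\begin{proof}
Fix a small $\delta\le1/2$. Round each $\sigma^a$ to a point $\tau^a$ of a $\delta\sqrt N$-net of the sphere with at most $(3/\delta)^N$ elements. Apply Theorem~\ref{thm:main} to $\tau=(\tau^1,\dots,\tau^n)$, with a precision that makes the right side of \eqref{eq:main} at most $\delta$.

Let $r=K+pK^{p-1}+n+1$, and assume $N\ge r$. There is an $r$-dimensional space containing $\mathbf 1$, $W$, the $\tau^a$, and the vectors that determine $B$ as in \eqref{eq:rank}. Let $V$ be the $N\times r$ matrix of an orthonormal basis of this space, with first column $\mathbf 1/\sqrt N$. Then
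\[
W=VW_0,\qquad B=\sqrt N\,V^{\otimes p}B_0,\qquad \tau^a=\sqrt N\,Vt^a .
\]
The data $(W_0,B_0,t^1,\dots,t^n)$ live in dimension $r$ and range over a compact set independent of $N$. We have
\[
\|(\Pi_W-\Pi_{\tilde W})X\|\le p\,2^p\,|P-\tilde P|_{\op}\|X\| .
\]
Thus, in the distance of the theorem, the sample depends on these data and on $V$ in a Lipschitz way, uniformly in $N$. At an arbitrarily small cost we may replace the data by a point of a fixed finite net.

Next we cover the possible matrices $V$ modulo $\Gamma$. The orthogonal group acts transitively on them. For permutations, fix $\eta\le1/2$. Divide $\{v\in\R^r:\eta/\sqrt N\le|v|\le1\}$ into $s=O(\log N)$ cells, the $i$-th lying within distance $\eta|v_i|$ of a point $v_i$. If $N_i$ rows of $V$ fall in cell $i$, then $\sum_iN_i|v_i|^2\le4r$. The integer vector
\[
\big(\lfloor sN_i|v_i|^2/\eta^2\rfloor\big)_{i\le s}
\]
has sum at most $4rs/\eta^2$, so it takes at most $2^{s+4rs/\eta^2}=N^{O(1)}$ values. Given two matrices with the same vector, match as many of their rows as possible within each cell. The matched rows contribute at most $16r\eta^2$ to the squared distance. All other rows, including those shorter than $\eta/\sqrt N$, have total squared norm at most $6\eta^2$. The matrices thus agree, after a permutation, up to an error $O(\eta\sqrt r)$. We keep one representative for each vector and take $\eta$ small.

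After these replacements, the approximating triple $(W,B,\tau)$ lies in one of $M$ orbits of $\Gamma$ and is still independent of $X$. Apply one independent uniform element of $\Gamma$ to both sides of the coupling. The law of $(J,\sigma^1,\dots,\sigma^n)$ and the distance are unchanged, and the approximation becomes a mixture of the $M$ planted ensembles. Taking $\delta$ small enough concludes the proof.
\end{proof}

The same list controls the SCGF of all invariant stable observables at once.

\begin{corollary}\label{cor:scgf}
Fix $\Lambda,\varepsilon>0$. For all large $N$ there are planted ensembles $Q_1,\dots,Q_M$, with $n=0$ and with order and number bounded as in Theorem~\ref{thm:list}, and costs $I_1,\dots,I_M\ge0$, such that
\begin{equation}\label{eq:envelope}
0\le\frac1N\log\E\, e^{kNf(X)}-\max_{j\le M}\big[k\,\E_{Q_j}f-I_j\big]\le\varepsilon
\end{equation}
for every $\Gamma$-invariant stable $f$ and every real $k$ with $|k|\le\Lambda$.
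\end{corollary}

\begin{proof}
Take the list of Theorem~\ref{thm:list} for $C=\Lambda^2/2$ and precision $\varepsilon/(4\Lambda)$, and set
\[
I_j=\inf_\nu\big[D(\nu)/N+\Lambda\, d(\nu,Q_j)\big].
\]
Write $\psi=N^{-1}\log\E e^{kNf}$. For every $\nu$ we have
\[
\psi\ge k\,\E_\nu f-D(\nu)/N\ge k\,\E_{Q_j}f-\Lambda\, d(\nu,Q_j)-D(\nu)/N,
\]
which gives the first inequality.

For the second, let $\nu$ be proportional to $e^{kNf}\gamma$. It is invariant, and $D(\nu)\le\Lambda^2N/2$ by the logarithmic Sobolev inequality. The coupling of Theorem~\ref{thm:list} splits it as $\nu=\sum_j\pi_j\nu_j$, with
\[
\sum_j\pi_j\,d(\nu_j,Q_j)\le\frac{\varepsilon}{4\Lambda},\qquad \sum_j\pi_jD(\nu_j)\le D(\nu)+\log M .
\]
Consequently
\[
\psi=k\,\E_\nu f-\frac{D(\nu)}N\le\sum_j\pi_j\big[k\,\E_{Q_j}f-I_j+2\Lambda\, d(\nu_j,Q_j)\big]+\frac{\log M}N .
\]
The last term is at most $\varepsilon/2$ for large $N$.
\end{proof}

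Geometrically, the SCGF is close to an upper envelope of straight lines, one for each planted ensemble. Their slopes depend on the observable, and hence on temperature and field, but their intercepts do not.

\section{Discussion}
\label{sec:discussion}

We have shown that one mechanism accounts for all deviations of speed $N$ in the $p$-spin model, as far as stable observables can detect. The gradient of the energy takes prescribed values on a subspace of bounded dimension, and the rest of the landscape is a fresh Gaussian sample. This extends to every real number of replicas, and to arbitrary exponentially rare events, the description that planting provides for a positive integer number. It also identifies the point where very large deviations begin.

The choice of norm matters. Translate $\gamma$ by a tensor $u$ with $|u|=\sqrt N$ and $\|u\|\to0$. The relative entropy is $N/2$ and the mean of $\langle J,u\rangle$ is $N$. By \eqref{eq:rank}, this mean is $o(N)$ in every pinned ensemble of bounded order. Theorem~\ref{thm:main} would therefore be false with $|\cdot|/\sqrt N$ in place of $\|\cdot\|$.

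Several questions are left open. We have not computed the mixing weights or the costs $I_j$, nor shown that they converge with $N$. An explicit formula for the costs would turn \eqref{eq:envelope} into a large deviation principle for the whole landscape. The order $K$ given by the proof is enormous, and it would be useful to relate the smallest possible order for the weight $Z_N^k$ to the pattern of replica symmetry breaking. Finally, Theorem~\ref{thm:wall} locates the wall but does not give the speed beyond it.

\appendix
\section{Two Gaussian estimates}
\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Let $f_t(x)=\E f(e^{-t}x+\sqrt{1-e^{-2t}}\,X_E)$, where $X_E$ has law $\gamma_E$. For $t>0$ this function is smooth, it solves $\partial_tf_t=\Delta f_t-\langle x,\nabla f_t\rangle$, and $|\langle\nabla f_t,v\rangle|\le e^{-t}\|v\|$ for $v\in E$. Gaussian integration by parts gives
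\[
\frac{\diff}{\diff t}\E_\mu f_t=\E_\mu\langle\nabla f_t,\nabla U\rangle .
\]
The right side is at most $e^{-t}\,\E_\mu\|\nabla U\|$ in absolute value. Integrating over $t\in(0,\infty)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
By \eqref{eq:Pi} we may assume, at the price of a factor $2^p$, that $W$ is the span of the probes. It is then independent of $T$. Put
\[
\rho_\ell=\E\, T_{(\ell)}T_{(\ell)}^\top,\qquad \delta=N^{-1}\max_\ell|P^\perp\rho_\ell P^\perp|_{\op} .
\]
Since $\Tr\rho_\ell=R^2N$, we have $\delta\le R^2$.

\emph{The probes make $\delta$ small.} A probe $y$ on leg $\ell$ has $\E\, yy^\top=\rho_\ell+1$. Every centered Gaussian vector $v$ satisfies $\E|v|^4\le3(\E|v|^2)^2$. Using this first given $T$, and then for $T$, we get $\E|T_{(\ell)}\xi|^4\le9R^4N^2$. Hence $(\E|y|^4)^{1/2}\le3(1+R)^2N$. The $m$ probes $y_i$ on this leg are annihilated by $P^\perp$, so
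\[
|P^\perp\rho_\ell P^\perp|_{\op}\le|P^\perp(\rho_\ell+1)P^\perp|_{\op}\le\Big|\E\, yy^\top-\frac1m\sum_iy_iy_i^\top\Big| .
\]
The mean square of the right side is at most $\E|y|^4/m$. Therefore
\begin{equation}\label{eq:delta}
\E\delta\le3p(1+R)^2m^{-1/2}.
\end{equation}

\emph{Small $\delta$ makes $\Pi_W^\perp T$ small.} Fix $W$. If $\delta=0$, then $\Pi_W^\perp T=0$, so assume $\delta>0$. The tensor $\Pi_W^\perp T$ is a sum of at most $2^p$ Gaussian tensors $S=(P_1\otimes\dots\otimes P_p)T$. After relabeling the legs, each has $P_1=P_2=P^\perp$. Thus
\[
\E|S|^2\le R^2N,\qquad \big|\E\, S_{(\ell)}S_{(\ell)}^\top\big|_{\op}\le\delta N\quad(\ell=1,2).
\]
Let $\Sigma=\E\, S_{(1)}^\top S_{(1)}$ and $\theta=(R\delta)^{2/3}\ge\delta$. Let $\Theta$ be the spectral projection of $\Sigma$ on the eigenvalues larger than $\theta N$. For a product $a=a_2\otimes\dots\otimes a_p$ of unit vectors,
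\[
\theta N|\Theta a|^2\le\langle a,\Sigma a\rangle=\E|S_{(1)}a|^2\le\E|S_{(2)}^\top a_2|^2\le\delta N .
\]
Write $a=\Theta a+(1-\Theta)a$ and put $M=S_{(1)}(1-\Theta)$. It follows that
\begin{equation}\label{eq:twoparts}
\sqrt N\,\|S\|\le|S|\sqrt{\delta/\theta}+|M|_{\op}.
\end{equation}
The Gaussian matrix $M$ satisfies $|\E MM^\top|_{\op}\le\delta N$ and $|\E M^\top M|_{\op}\le\theta N$. Both of these matrices have trace at most $R^2N$. Expand $M=\sum_sg_sM_s$ with independent standard normal $g_s$. Wick's formula gives
\[
\E\Tr(MM^\top)^2=\Tr(\E MM^\top)^2+\Tr(\E M^\top M)^2+\sum_{s,t}\Tr(M_sM_t^\top)^2 .
\]
The last sum is at most $\sum_{s,t}|M_sM_t^\top|^2=\Tr(\E M^\top M)^2$. This is the fourth-moment case of the noncommutative Khintchine inequality \cite{LP}. We obtain $\E|M|_{\op}^4\le3\theta R^2N^2$, and \eqref{eq:twoparts} yields
\[
\E\|S\|\le R\sqrt{\delta/\theta}+(3\theta R^2)^{1/4}\le3R^{2/3}\delta^{1/6}.
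\]
Summing over $S$ and averaging over $W$, Jensen's inequality and \eqref{eq:delta} give the stated bound.
\end{proof}

\end{document}
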